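\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A sharp U-lemma for any number of quadratic functions:\\ inertia, shared variables and hidden convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The U-lemma of Yang, Xia and Wang is an alternative theorem for two quadratic functions and convex functions of a separate variable. We extend it to $k+1$ quadratic functions and convex functions of the same variable. It remains true whenever each nonnegative combination of the Hessians is positive semidefinite or has $k$ negative eigenvalues on the subspace that the convex functions ignore. For arbitrary Hessians it holds with a quadratic correction. If some nonnegative combination is positive definite, the eigenvalue condition is also necessary, and we determine all valid corrections.
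\end{abstract}

\section{Introduction}
Farkas lemma and its convex extension \cite{R70} certify that a system of inequalities is unsolvable by a nonnegative combination of its rows. Yakubovich's S-lemma \cite{Y71,PT07} gives the same certificate for two quadratic functions, convex or not. Yang, Xia and Wang \cite{YXW} merged these results into the U-lemma, using the description of the joint range of two quadratic functions in \cite{FO16}. Their theorem allows only two quadratic functions, and its convex functions must depend on a separate variable. It becomes false if either restriction is simply dropped.

More quadratic functions can be handled under structural assumptions. Three homogeneous forms were treated by Polyak \cite{P98} and recently by Tuan and Huy \cite{TH26}. Two constraints are allowed in complex variables \cite{FY73,BE06}. Beck \cite{B07,B09} allows $k$ constraints when the Hessians have the form $I_k\otimes\widehat A_i$ and admit a definite combination. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK24} strengthened this, and characterized convex hull exactness of an individual quadratic program under definiteness and facial exposedness. For systems of trust-region type with additional convex constraints, sufficient conditions are given in \cite{JL14,H26}. The general question of when three or more quadratic functions have a convex upper image is raised in \cite{DH22,H26}. When no certificate exists, the approximate S-lemma of \cite{BNR02} bounds the loss for homogeneous convex constraints.

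Two earlier ideas are closest to our method. Matveev \cite{M98a,M98b,M16} derives duality, convexity and approximate convexity for many quadratic forms from the presence of enough spectrum at, or near, the bottom of the spectrum of their combinations. Our sufficient condition belongs to that line of thought. Multipliers with few negative eigenvalues are central to the second-order conditions of Arutyunov and Karamzin \cite{A98,AK07} and to the topology of quadratic inequalities \cite{AL12}. Lemma \ref{lem:index} below is essentially known from that work.

Our aim is to find exactly how far the U-lemma extends. We study rows $f_i(x)+q_i(Lx,z)$, where $f_0,\ldots,f_k$ are quadratic with matrices $A_0,\ldots,A_k$, the map $L$ is linear and the $q_i$ are convex. Any number of purely convex rows may be added. We prove the following.
\begin{itemize}
\item The U-lemma holds if every nonnegative combination of the $A_i$ is positive semidefinite or has at least $k$ negative eigenvalues on $\ker L$. No definiteness or algebraic structure is needed. For $k=1$ and $L=0$ the hypothesis is always true, and we recover \cite{YXW}.
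\item For arbitrary $A_i$, a certificate exists once convex forms $x^TP_ix$ are added to the rows. These need only convexify the combinations with fewer than $k$ negative eigenvalues on $\ker L$.
\item If some nonnegative combination is positive definite on $\ker L$, both conditions are necessary for the conclusion to hold for all linear and convex terms. This is so for each individual tuple $(A_0,\ldots,A_k;L)$.
\end{itemize}
To our knowledge, the theorem in this generality and its converse are new. Results that use special linear terms, such as \cite{P98,TH26,H26} and the instance-wise criteria of \cite{WK24}, are complementary to ours.

Section 2 fixes notation and recalls two known theorems. Section 3 proves the new alternative lemma and its converse. Section 4 applies them to trust-region and $p$-regularized subproblems with several quadratic terms.

\section{Preliminaries}
We write $v(\cdot)$ for the optimal value of a problem and $\mathbb S^n$ for the real symmetric $n\times n$ matrices. The notation $A\succeq0$ ($A\succ0$) means that $A$ is positive semidefinite (definite), and $\lambda_{\min}(A)$ is its least eigenvalue. Inequalities between vectors are componentwise. We always take $k\ge1$, and put
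\[
\Delta=\Big\{\lambda\in\R^{k+1}_+:\ \sum_{i=0}^k\lambda_i=1\Big\},\qquad A_\lambda=\sum_{i=0}^k\lambda_iA_i .
\]
The same subscript convention applies to other families indexed by $0,\ldots,k$.

For a subspace $N\subseteq\R^n$, let $\ind_N(A)$ be the largest dimension of a subspace of $N$ on which $x^TAx$ is negative definite. Thus $\ind(A):=\ind_{\R^n}(A)$ counts the negative eigenvalues of $A$. We use two standard facts. First, $\ind_N(A)\le j$ if and only if $A$ is positive semidefinite on a subspace of codimension at most $j$ in $N$. Second, the set $\{A:\ind_N(A)\le j\}$ is closed.

The theorem to be extended is the following.
\begin{theorem}[U-lemma \cite{YXW}]\label{thm:U}
Let $f,g$ be quadratic functions on $\R^n$ and let $q_0,\ldots,q_m$ be convex on a convex set $\Omega$. Suppose that $g(\tilde x)+q_1(\tilde z)<0$ and $q_i(\tilde z)<0$ $(i\ge2)$ for some $\tilde x$ and some $\tilde z$ in the relative interior of $\Omega$. Then
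\[
f(x)+q_0(z)<0,\quad g(x)+q_1(z)\le0,\quad q_i(z)\le0\ \ (i\ge2),\quad z\in\Omega
\]
is unsolvable if and only if, for some $\mu\in\R^m_+$, the function $f(x)+\mu_1g(x)+q_0(z)+\sum_{i\ge1}\mu_iq_i(z)$ is nonnegative on $\R^n\times\Omega$.
\end{theorem}

Our starting point is a different classical result on two forms.
\begin{theorem}[Yuan \cite{Y90}]\label{thm:Yuan}
If $\max\{u^TH_0u,u^TH_1u\}\ge0$ for all $u$, then some convex combination of $H_0$ and $H_1$ is positive semidefinite.
\end{theorem}
Both theorems are special cases of what follows, and neither is used in the proofs.

\section{A sharp unified alternative lemma}
Fix $A_0,\ldots,A_k\in\mathbb S^n$ and $L\in\R^{l\times n}$, and let $N=\ker L$. A \emph{system over} $(A_0,\ldots,A_k;L)$ is a list of functions
\[
h_i(x,z)=\begin{cases}f_i(x)+q_i(Lx,z),&0\le i\le k,\\ q_i(Lx,z),&k<i\le m,\end{cases}
\qquad f_i(x)=x^TA_ix+a_i^Tx+c_i .
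\]
Here $m\ge k$, $r\ge0$, $a_i$ and $c_i$ are arbitrary, and the $q_i$ are real convex functions on a convex set $\Omega\subseteq\R^l\times\R^r$. The domain $D=\{(x,z):(Lx,z)\in\Omega\}$ is assumed nonempty. \emph{Slater's condition} means that $h_1,\ldots,h_m$ are all negative at some point of $D$.

Given matrices $P_0,\ldots,P_k\succeq0$, consider the condition
\begin{equation}
\lambda\in\Delta,\quad \ind_N(A_\lambda)<k\quad\Longrightarrow\quad A_\lambda+P_\lambda\succeq0. \tag{C}\label{C}
\end{equation}
It can always be met, for instance by $P_i=\delta I$ with $\delta$ large. When all $P_i$ vanish, it asks for a gap in the inertia:
\begin{equation}
\text{for every }\lambda\in\Delta,\quad A_\lambda\succeq0\quad\text{or}\quad\ind_N(A_\lambda)\ge k. \tag{G}\label{G}
\end{equation}

We need a version of Theorem \ref{thm:Yuan} for $k+1$ forms. It is a quadratic instance of the index conditions in \cite{A98,AK07}; we include a short direct proof.

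\begin{lemma}\label{lem:index}
Let $H_0,\ldots,H_k\in\mathbb S^d$ satisfy $\max_iu^TH_iu\ge0$ for all $u\in\R^d$. For every $e\in\R^d$ there is $\lambda\in\Delta$ with $e^TH_\lambda e\ge0$ and $\ind(H_\lambda)\le k-1$.
\end{lemma}
\begin{proof}
Fix $\epsilon>0$, put $G_i=H_i+\epsilon I$, and define
\[
\phi(u)=\sum_{i=0}^k\exp\big((u^TG_iu-e^TG_ie)/\epsilon\big).
\]
Since $\max_iu^TG_iu\ge\epsilon\|u\|^2$, the function $\phi$ is coercive. Let $u$ be a minimizer, and set $s_i=u^TG_iu-e^TG_ie$ and $\lambda_i=\exp(s_i/\epsilon)/\phi(u)$. Then $\lambda\in\Delta$, and the first- and second-order conditions are
\begin{equation}
G_\lambda u=0,\qquad w^TG_\lambda w+\frac2\epsilon\sum_{i=0}^k\lambda_i(u^TG_iw)^2\ge0\quad\forall w\in\R^d. \label{eq:soc}
\end{equation}
From $\phi(u)\le\phi(e)=k+1$ we get $s_i\le\epsilon\log(k+1)$ for all $i$. As $u^TG_\lambda u=0$,
\begin{equation}
e^TG_\lambda e=-\sum_i\lambda_is_i\ge-\epsilon\log(k+1). \label{eq:e}
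\end{equation}

We claim that $\ind(G_\lambda)\le k-1$. If $u=0$, then \eqref{eq:soc} gives $G_\lambda\succeq0$. Suppose $u\ne0$. The $k+1$ vectors $G_iu$ are linearly dependent by \eqref{eq:soc}, so
\[
W=\{w:\ u^TG_iw=0,\ i=0,\ldots,k\}
\]
has codimension at most $k$. By \eqref{eq:soc}, $G_\lambda$ is positive semidefinite on $W$, and hence on $W+\R u$, because $G_\lambda u=0$. Some $u^TG_iu$ is positive, so $u\notin W$. Thus $W+\R u$ has codimension at most $k-1$, which proves the claim.

Now let $\epsilon\to0$ along a sequence for which $\lambda$ converges. The limit has the required properties, by \eqref{eq:e} and the closedness of $\{H:\ind(H)\le k-1\}$.
\end{proof}

The next lemma takes the place of joint-range convexity. It replaces a mean $\bar x$ and a covariance $Y$ by a single point, without changing $L\bar x$.

\begin{lemma}\label{lem:round}
Assume \eqref{C}. For all $\bar x\in\R^n$, $Y\succeq0$ and $\epsilon>0$ there is $x$ with $Lx=L\bar x$ and
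\[
f_i(x)<f_i(\bar x)+\tr\big((A_i+P_i)Y\big)+\epsilon,\qquad i=0,\ldots,k.
\]
\end{lemma}
\begin{proof}
Put $\gamma_i=\tr((A_i+P_i)Y)+\epsilon$, and define quadratic forms on $N\times\R$ by
\[
H_i(w,s)=w^TA_iw+s\,\nabla f_i(\bar x)^Tw-\gamma_is^2 .
\]
For $s\ne0$ we have $H_i(w,s)=s^2\big(f_i(\bar x+w/s)-f_i(\bar x)-\gamma_i\big)$. If the required $x$ does not exist, then $\max_iH_i\ge0$ for $s\neq0$, and by continuity on all of $N\times\R$. Lemma \ref{lem:index} with $e=(0,1)$ gives $\lambda\in\Delta$ with $\gamma_\lambda\le0$ and $\ind(H_\lambda)<k$. Restricting to $s=0$ shows that $\ind_N(A_\lambda)<k$. By \eqref{C}, $A_\lambda+P_\lambda\succeq0$. Hence $\gamma_\lambda\ge\epsilon$, a contradiction.
\end{proof}

\begin{theorem}[Inertial U-lemma]\label{thm:main}
Let $h_0,\ldots,h_m$ be a system over $(A_0,\ldots,A_k;L)$.

{\rm(a)} Assume \eqref{C}. If the inequalities $h_i<0$ $(i=0,\ldots,m)$ have no common solution in $D$, then there is a nonzero $\mu\in\R^{m+1}_+$ such that
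\begin{equation}
\sum_{i=0}^m\mu_ih_i(x,z)+\sum_{i=0}^k\mu_i\,x^TP_ix\ge0\qquad\forall(x,z)\in D. \label{eq:cert}
\end{equation}

{\rm(b)} Assume \eqref{G} and Slater's condition. Then {\rm(i)} and {\rm(ii)} are equivalent:
\begin{itemize}
\item[\rm(i)] No point of $D$ satisfies $h_0<0$ and $h_i\le0$ $(i=1,\ldots,m)$.
\item[\rm(ii)] For some $\mu\in\R^m_+$, we have $h_0+\sum_{i=1}^m\mu_ih_i\ge0$ on $D$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) For $i>k$ put $f_i=0$ and $A_i=P_i=0$. Let $M\subseteq\R^{m+1}$ be the convex hull of the vectors $\big(h_i(x,z)+x^TP_ix\big)_{i=0}^m$ with $(x,z)\in D$. We show that $M$ misses the open negative orthant.

Otherwise there are finitely many $(x_j,z_j)\in D$ and convex weights $\theta_j$ such that
\[
\sum_j\theta_j\big(h_i(x_j,z_j)+x_j^TP_ix_j\big)<0,\qquad i=0,\ldots,m.
\]
Let $(\bar x,\bar z)=\sum_j\theta_j(x_j,z_j)\in D$ and $Y=\sum_j\theta_j(x_j-\bar x)(x_j-\bar x)^T$. Then
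\begin{equation}
\sum_j\theta_j\big(f_i(x_j)+x_j^TP_ix_j\big)=f_i(\bar x)+\bar x^TP_i\bar x+\tr\big((A_i+P_i)Y\big). \label{eq:mean}
\end{equation}
Since $P_i\succeq0$ and $q_i$ is convex, it follows that
\[
f_i(\bar x)+\tr\big((A_i+P_i)Y\big)+q_i(L\bar x,\bar z)<0,\qquad i=0,\ldots,m.
\]
Take $x$ from Lemma \ref{lem:round} with $\epsilon$ small enough. As $Lx=L\bar x$, the point $(x,\bar z)$ lies in $D$ and makes every $h_i$ negative. This contradicts the hypothesis.

Separating $M$ from the open negative orthant gives a nonzero $\mu\ge0$ with $\mu^Ty\ge0$ for all $y\in M$. This implies \eqref{eq:cert}.

(b) Clearly (ii) implies (i). If (i) holds, apply (a) with all $P_i=0$. Evaluating \eqref{eq:cert} at a Slater point shows that $\mu_0>0$, and we divide by $\mu_0$.
\end{proof}

\begin{remark}
For $k=1$ and $L=0$, condition \eqref{G} always holds. So part (b) contains Theorem \ref{thm:U}, without its relative interior assumption, and hence the S-lemma and the convex Farkas lemma. For $k=1$ and general $L$, it says that a member of the segment $[A_0,A_1]$ which is positive semidefinite on $\ker L$ must be so on $\R^n$.
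\end{remark}

\begin{example}
Let $L=0$. Suppose the $A_i$ commute with a group of orthogonal matrices whose nonzero invariant subspaces all have dimension at least $k$. The eigenspaces of $A_\lambda$ are invariant, so \eqref{G} holds. This gives the U-lemma for three complex quadratic functions, for five quaternionic ones, and for $k+1$ functions with Hessians $I_k\otimes\widehat A_i$. The linear terms need not be invariant, and no definite combination is required.
\end{example}

\begin{example}
Condition \eqref{G} can also hold without such symmetry. There are $E_1,\ldots,E_8\in\mathbb S^{16}$ with $E_iE_j+E_jE_i=2\delta_{ij}I$, and they generate the algebra of all real $16\times16$ matrices \cite[Ch.~I]{LM89}. Take $A_0=I$, $A_i=E_i$ and $L=0$. The $E_i$ have trace zero, so $A_\lambda$ has the eigenvalues $\lambda_0\pm(\sum_{i\ge1}\lambda_i^2)^{1/2}$, each eight times. Hence the U-lemma holds with these eight indefinite quadratic constraints in $\R^{16}$.

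No change of variables puts this tuple in complex, Kronecker or block-diagonal form. Indeed, if $T$ is invertible and $J$ commutes with all $T^TA_iT$, then $J$ commutes with all $(T^TT)^{-1}T^TE_iT=T^{-1}E_iT$, and so is scalar.
\end{example}

We now show that \eqref{C} cannot be weakened. The idea is to choose linear terms that force any prescribed $\lambda$ of small index to be the only possible multiplier.

\begin{theorem}[Converse]\label{thm:conv}
Let $P_0,\ldots,P_k\succeq0$, and suppose that $A_\nu$ is positive definite on $N$ for some $\nu\in\Delta$. If \eqref{C} fails, then there is a system over $(A_0,\ldots,A_k;L)$ such that
\begin{itemize}
\item Slater's condition holds;
\item the inequalities $h_i\le0$ $(i=0,\ldots,m)$ have no common solution in $D$;
\item no nonzero $\mu\ge0$ satisfies \eqref{eq:cert}.
\end{itemize}
If $\dim N\ge k$, one can take $r=0$, $\Omega=\R^l$, $q_0=\cdots=q_k=0$ and the other $q_i$ affine. If in addition $L=0$, one can take $m=k$.
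\end{theorem}
\begin{proof}
We may assume $\dim N\ge k$. Otherwise append a variable $z\in\R^k$, and replace $A_i$, $P_i$, $L$ by $\diag(A_i,I)$, $\diag(P_i,0)$, $(L\ \ 0)$. This affects neither \eqref{C} nor the definiteness hypothesis. A system over the enlarged data is also a system over the original data, since its convex terms in $z$ can be put into the $q_i$.

Suppose that every system of the stated special form having the first two properties satisfies \eqref{eq:cert} for some nonzero $\mu\ge0$. Let $\lambda^0\in\Delta$ have $\ind_N(A_{\lambda^0})<k$. We must prove that $A_{\lambda^0}+P_{\lambda^0}\succeq0$.

\emph{Step 1: perturbing the multiplier.}
Choose a subspace $W\subseteq N$ of codimension exactly $k-1$ on which $A_{\lambda^0}$ is positive semidefinite. Then $W\ne\{0\}$. After a small change of $\nu$, we may assume that all $\nu_i>0$ and $\nu\ne\lambda^0$. Fix $t\in(0,1)$ and put $\lambda=(1-t)\lambda^0+t\nu$. All $\lambda_i$ are positive, $\lambda$ and $\nu$ are linearly independent, and $A_\lambda$ is positive definite on $W$. It suffices to prove $A_\lambda+P_\lambda\succeq0$, since we can then let $t\to0$.

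\emph{Step 2: choosing the linear terms.}
The space $E=\{\lambda,\nu\}^\perp\subseteq\R^{k+1}$ has dimension $k-1$. Choose a linear surjection $T:N\to E$ with kernel $W$, a unit vector $w\in W$, and $\xi\in\R^{k+1}$ with $\lambda^T\xi=0$ and $\nu^T\xi=1$. For $\eta>0$ let
\[
b_\eta(x)=Tx+\eta(w^Tx)\xi\quad(x\in N),\qquad Q(x)=(x^TA_ix)_{i=0}^k .
\]
The range of $b_\eta$ contains $b_\eta(w)=\eta\xi$, and therefore also $E$. Thus
\begin{equation}
b_\eta(N)=\lambda^\perp. \label{eq:range}
\end{equation}
We claim that, for small $\eta$, the only $x\in N$ with $Q(x)+b_\eta(x)\le0$ is $x=0$. If not, there are $\eta_j\to0$, numbers $s_j>0$ and unit vectors $u_j\to u$ in $N$ with
\begin{equation}
s_jQ(u_j)+Tu_j+\eta_j(w^Tu_j)\xi\le0. \label{eq:seq}
\end{equation}
Multiplying \eqref{eq:seq} by $\nu^T$ gives $s_j\,u_j^TA_\nu u_j\le\eta_j$, so $s_j\to0$. Passing to the limit in \eqref{eq:seq}, we get $Tu\le0$. Since $\lambda^TTu=0$ and all $\lambda_i>0$, this forces $Tu=0$, that is, $u\in W$. Multiplying \eqref{eq:seq} by $\lambda^T$ gives $u_j^TA_\lambda u_j\le0$, so $u^TA_\lambda u\le0$. This contradicts the definiteness of $A_\lambda$ on $W$ and proves the claim.

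Fix such an $\eta$, extend $b_\eta$ to a linear map $b$ on $\R^n$, and put $F=Q+b$. Then
\begin{equation}
\max_iF_i(x)\ge0\qquad\forall x\in N. \label{eq:inf}
\end{equation}
By \eqref{eq:range} and $\lambda_0>0$, some $x'\in N$ has $b_1(x')=\cdots=b_k(x')=-1$. A small positive multiple $\tilde x$ of $x'$ satisfies $F_i(\tilde x)<0$ for $i=1,\ldots,k$.

\emph{Step 3: the test systems.}
For $0<\tau<\min_{i\ge1}(-F_i(\tilde x))$ and $\sigma>0$, consider on $\R^n$ the rows
\begin{equation}
F_i(x)+\tau\quad(i=0,\ldots,k),\qquad \pm(Lx)_j-\sigma\quad(j=1,\ldots,l). \label{eq:test}
\end{equation}
If $L=0$, omit the second group. The point $\tilde x$ is a Slater point.

For each $\tau$ there is $\sigma$ such that these rows are never all nonpositive. Otherwise there are points $x^p$ with $Lx^p\to0$ and $F_i(x^p)\le-\tau$ for all $i$. Their components in $N^\perp$ tend to zero. Their components in $N$ are bounded, because $F_\nu(x^p)\le0$ and $A_\nu$ is positive definite on $N$. A cluster point then contradicts \eqref{eq:inf}.

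With this $\sigma$, our assumption gives multipliers for \eqref{eq:test}. Those of the first group are not all zero, since the rows of the second group are negative at $x=0$. Normalize so that they form a vector $\mu^\tau\in\Delta$. The left side of \eqref{eq:cert} is a nonnegative quadratic function on $\R^n$, so $A_{\mu^\tau}+P_{\mu^\tau}\succeq0$. On $N$ the rows of the second group are negative, so
\[
x^T(A_{\mu^\tau}+P_{\mu^\tau})x+(\mu^\tau)^Tb(x)+\tau\ge0\qquad\forall x\in N.
\]
Let $\mu\in\Delta$ be a cluster point of $\mu^\tau$ as $\tau\to0$. Then $A_\mu+P_\mu\succeq0$, and $x^T(A_\mu+P_\mu)x+\mu^Tb(x)\ge0$ on $N$. The last function vanishes at $0$, so its linear part vanishes on $N$. By \eqref{eq:range}, $\mu$ is a multiple of $\lambda$. Hence $\mu=\lambda$ and $A_\lambda+P_\lambda\succeq0$.
\end{proof}

Thus, for definite tuples, the equivalence in Theorem \ref{thm:main}(b) holds for all systems satisfying Slater's condition if and only if \eqref{G} holds. The valid corrections $P_i\succeq0$ are exactly those in \eqref{C}. We also obtain an answer, in terms of the Hessians, to the question in \cite{DH22,H26}.

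\begin{corollary}
Let $n\ge k$ and let $A_\nu\succ0$ for some $\nu\in\Delta$. The upper image
\[
U=\{(f_0(x),\ldots,f_k(x)):x\in\R^n\}+\R^{k+1}_+
\]
is convex for all choices of $a_i,c_i$ if and only if no $\lambda\in\Delta$ has $0<\ind(A_\lambda)<k$.
\end{corollary}
\begin{proof}
Take $L=0$ and all $P_i=0$. Assume \eqref{G}, and let $y$ be a convex combination of points of $U$. By \eqref{eq:mean} and Lemma \ref{lem:round}, for each $\epsilon>0$ some $x_\epsilon$ has $f_i(x_\epsilon)<y_i+\epsilon$ for all $i$. Since $f_\nu$ is coercive, $x_\epsilon$ has a cluster point as $\epsilon\to0$, and so $y\in U$. If \eqref{G} fails, Theorem \ref{thm:conv} gives $f_i$ for which $U$ misses the open negative orthant but cannot be separated from it. This $U$ is not convex.
\end{proof}

\begin{remark}[Tuples that are not definite]\label{rem:rest}
Let all $P_i=0$ and $N\ne\{0\}$, and put
\[
\omega=\max_{\lambda\in\Delta}\ \min\{x^TA_\lambda x:\ x\in N,\ \|x\|=1\}.
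\]
Theorem \ref{thm:conv} covers $\omega>0$. If $\omega<0$, the conclusion of Theorem \ref{thm:main}(a) holds for all systems if and only if some $d\in N$ has $d^TA_id<0$ for all $i$. Indeed, moving along such a $d$ makes $h_0,\ldots,h_k$ negative and leaves the other rows unchanged, so only the convex rows matter and separation applies to them. If there is no such $d$, the rows $x^TA_ix$ with $\Omega=\{0\}$ are a counterexample.

The remaining tuples, those with $\omega=0$, form a closed nowhere dense set, because adding $tI$ to every $A_i$ adds $t$ to $\omega$. For them we prove only that \eqref{G} is sufficient.
\end{remark}

\begin{remark}[Infinite dimension]
Theorem \ref{thm:main} holds for quadratic functions on any real vector space, with indices allowed to be infinite. To extend Lemma \ref{lem:index}, apply it on each finite-dimensional subspace containing $e$. The resulting sets of admissible $\lambda$ are compact and nonempty, and they shrink as the subspace grows, so they have a common point. In the other two proofs, read $\tr((A_i+P_i)Y)$ as the $\theta$-average of the form $A_i+P_i$ over the vectors $x_j-\bar x$.
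\end{remark}

\section{Applications}
We give two consequences for optimization. The first measures how far Lagrangian duality can fail. The second is a convex reformulation of nonquadratic problems.

\subsection{Trust-region subproblem with several ellipsoids}
Let $A_1\succ0$ and $A_2,\ldots,A_k\succeq0$, with $A_0$ arbitrary. For a system over $(A_0,\ldots,A_k;L)$ consider
\[
({\rm TR})\qquad\inf\{h_0(x,z):\ h_i(x,z)\le0,\ i=1,\ldots,m,\ (x,z)\in D\}.
\]
This includes minimizing a quadratic function over $k$ ellipsoids with convex side constraints on $Lx$. For $\mu\in\R^k_+$ write $A[\mu]=A_0+\sum_{i=1}^k\mu_iA_i$, and define
\begin{equation}
\delta^*=\sup\big(\{0\}\cup\{-\lambda_{\min}(A[\mu]):\ \mu\in\R^k_+,\ \ind_N(A[\mu])<k\}\big). \label{eq:delta}
\end{equation}
This number is finite, since $A[\mu]\succeq A_0$.

\begin{proposition}
The number $\delta^*$ is the least $\delta\ge0$ with the following property: whenever {\rm(TR)} satisfies Slater's condition and has a finite value, there is $\mu\in\R^m_+$ such that
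\[
h_0(x,z)+\delta\|x\|^2+\sum_{i=1}^m\mu_ih_i(x,z)\ge v({\rm TR})\qquad\forall(x,z)\in D.
\]
In particular, if such a problem has $h_1=\|x\|^2-R^2$, its Lagrangian duality gap is at most $\delta^*R^2$.
\end{proposition}
\begin{proof}
Take $P_0=\delta I$ and $P_1=\cdots=P_k=0$. Combinations with $\lambda_0=0$ are positive semidefinite, so \eqref{C} holds exactly when $\delta\ge\delta^*$. In that case apply Theorem \ref{thm:main}(a) with $h_0-v({\rm TR})$ in place of $h_0$. Slater's condition gives $\mu_0>0$, as required. If $\delta<\delta^*$, the system of Theorem \ref{thm:conv} has $0\le v({\rm TR})<\infty$ and violates the property. For the last assertion, write $\delta^*\|x\|^2=\delta^*h_1+\delta^*R^2$ and increase $\mu_1$ by $\delta^*$.
\end{proof}

For balls the constant is explicit. Let $A_1=\cdots=A_k=I$ and $\lambda_{\min}(A_0)<0$. Let $\beta_k$ be the $k$th smallest eigenvalue of the form $A_0$ restricted to $N$, with $\beta_k=+\infty$ if $\dim N<k$. Since $\ind_N(A_0+tI)<k$ if and only if $\beta_k+t\ge0$,
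\begin{equation}
\delta^*=\min\{\beta_k,0\}-\lambda_{\min}(A_0). \label{eq:balls}
\end{equation}
It vanishes exactly when the lowest eigenspace of $A_0$ meets $\ker L$ in dimension at least $k$. For $k=1$ this is the sufficient condition behind \cite{JL14}, called $(H_4)$ in \cite{H26}.

\subsection{The $p$-regularized subproblem with several regularizers}
Let the $A_i$ be arbitrary again. Let $\Omega\subseteq\R^l$ be convex, and let $\psi:\R^{k+1}\times\Omega\to\R$ be convex and nondecreasing in each of its first $k+1$ arguments. Consider
\[
({\rm CP})\qquad\inf\{\psi(f_0(x),\ldots,f_k(x),Lx):\ Lx\in\Omega\}
\]
and the convex problem
\[
({\rm CR})\qquad\inf\{\psi(t,Lx):\ t_i=\tr(A_iX)+a_i^Tx+c_i,\ X\succeq xx^T,\ Lx\in\Omega\}.
\]

\begin{proposition}
Assume \eqref{C}. For every feasible point $(x,X,t)$ of {\rm(CR)}, with $Y=X-xx^T$,
\[
v({\rm CR})\le v({\rm CP})\le\psi\big(t_0+\tr(P_0Y),\ldots,t_k+\tr(P_kY),Lx\big).
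\]
In particular, \eqref{G} implies $v({\rm CP})=v({\rm CR})$.
\end{proposition}
\begin{proof}
Taking $X=xx^T$ gives the first inequality. For the second, note that $t_i=f_i(x)+\tr(A_iY)$. Apply Lemma \ref{lem:round} and the monotonicity of $\psi$, and then let $\epsilon\to0$. The limit is justified because $\psi(\cdot,Lx)$ is finite and convex on $\R^{k+1}$, hence continuous.
\end{proof}

For example, let $\rho_i>0$, $p_i\ge2$, and let $\varphi$ be convex on $\Omega$. The problem
\[
\inf_{Lx\in\Omega}\ x^TA_0x+a_0^Tx+\sum_{i=1}^k\rho_i\|C_ix-d_i\|^{p_i}+\varphi(Lx)
\]
is (CP) with $f_i=\|C_ix-d_i\|^2$ for $i\ge1$ and
\[
\psi(t,y)=t_0+\sum_{i=1}^k\rho_i\max\{t_i,0\}^{p_i/2}+\varphi(y).
\]
Define $\delta^*$ by \eqref{eq:delta} with $A_i=C_i^TC_i$. Then \eqref{C} holds for $P_0=\delta^*I$ and $P_1=\cdots=P_k=0$. So the relaxation is exact if $\delta^*=0$. In general its error is at most $\delta^*(\tr X-\|x\|^2)$ for any optimal solution $(x,X,t)$ of (CR). When all $C_i=I$ and $\lambda_{\min}(A_0)<0$, formula \eqref{eq:balls} applies. The $p$-regularized subproblem of \cite{YXW} is the case $k=1$, $C_1=I$, $d_1=0$, $L=0$, in which $\delta^*=0$.

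\section{Conclusion}
The U-lemma extends to any number of quadratic functions, and to convex functions that share their variable, under a single condition on inertia. For arbitrary Hessians it holds with a quadratic correction. For definite tuples, both the condition and the correction are the best possible. Two questions remain open here: a necessary and sufficient condition in the borderline case $\omega=0$ of Remark \ref{rem:rest}, and the optimal correction for tuples that are not definite.

\end{document}
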